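\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}

\title{Constrained monotone mean-variance problem with random coefficients:
a proof by projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Shi and Xu [SIAM J. Financial Math., 14 (2023), pp.~838--854] showed that
the monotone and the classical mean-variance problems have a common optimal
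value and a common optimal feedback portfolio, both given by a quadratic
backward stochastic differential equation (BSDE). Their market is Brownian,
with a bounded deterministic interest rate, bounded random excess returns,
bounded and uniformly nondegenerate random volatility, and a closed convex cone
constraint. We give a short, self-contained proof under the same assumptions,
including existence and uniqueness for the BSDE. We project the constant $1$
onto the cone of trading gains and show that the residual is strictly positive.
The solution of the BSDE, the worst-case measure and the optimal portfolio are
then read off from this residual.
\end{abstract}

\noindent\textbf{Key words.} monotone mean-variance, cone constraints, random
coefficients, Hilbert space projection

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020)} 91G10, 93E20, 60H30

\section{Introduction}

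An investor who follows the mean-variance (MV) criterion of Markowitz
\cite{Mark} may prefer a smaller payoff to a larger one. The monotone
mean-variance (MMV) criterion of Maccheroni et al.\ \cite{MMRT} removes this
defect. In many continuous-time models, however, the two criteria select the
same portfolio. Trybu{\l}a and Zawisza \cite{TZ} observed this in a stochastic
factor model. Strub and Li \cite{SL} and \v{C}ern\'y \cite{Cerny} proved it for
continuous prices without constraints. Shen and Zou \cite{SZ} treated cone
constraints with deterministic coefficients, and Hu, Shi and Xu \cite{HSX}
allowed random excess returns and volatility. In the market described in
Section~\ref{fm}, the result of \cite{HSX} has three parts:
\begin{enumerate}
\item[(i)] the quadratic backward stochastic differential equation (BSDE)
\eqref{Y} has a unique uniformly positive solution $(Y,Z)$;
\item[(ii)] this solution gives a saddle point and the value of the MMV problem;
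\item[(iii)] the MV problem has the same value and the same optimal feedback
portfolio.
\end{enumerate}

In \cite{HSX}, part (i) is deduced from the results of Hu and Zhou \cite{HZ} on
stochastic Riccati equations, which rest on the theory of quadratic BSDEs. Part
(ii) is a dynamic verification, which includes showing that the candidates are
admissible. Part (iii) is obtained by solving the MV problem separately, with
two Riccati equations, a verification theorem from \cite{HZ}, Lagrange duality
and a case analysis.

More general ways of comparing the two criteria are now known. Du and Strub
\cite{DuS} proved their coincidence for continuous prices under trading
constraints (we rely on the accounts of that work in \cite{HSX,LLP}). Li, Liang
and Pang \cite{LLP} compared the criteria by a short static argument, which they
applied to unconstrained semimartingale markets. A comparison alone does not
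produce the BSDE or the feedback law. To reach (i)--(iii) from it, one must
still solve the constrained MV problem. This can be done through \cite{HZ},
through the dynamic programming of Czichowsky and Schweizer \cite{CS}, or, for
square volatility matrices, through the dual control problem of Li and Zheng
\cite{LZ}.

The aim of this paper is to obtain (i)--(iii) together, without using any of
these results. Let $V_T$ be the residual of the $L^2$ projection of $1$ onto the
cone of terminal trading gains. We show that $V_T>0$, and that
\[
Y_t=\frac{\E[V_T^2\,|\,\F_t]}{(\E[V_T\,|\,\F_t])^2}
\]
solves the BSDE. The worst-case density is $V_T/\E[V_T]$, and the optimal
portfolio is a constant multiple of the one that attains the projection. Both
are thus admissible by construction, and one completion of squares proves
optimality in both problems. We need only the projection theorem, It\^o
calculus, Doob's inequality and martingale representation. Quadratic BSDE
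theory, dynamic programming, Lagrange multipliers, a dual control problem and
the second Riccati equation are all avoided.

The statements (i)--(iii) belong to \cite{HSX}, and the ideas we combine have
precedents. Projecting $1$ is the classical approach to the variance-optimal
martingale measure \cite{Sch}; for cones, see \cite{CS}. Lemma~\ref{energy} is
the usual a priori estimate for a linear BSDE \cite{EPQ}. The martingales in
Lemma~\ref{foc} are familiar from the theory of opportunity processes
\cite{CK,CS}. Lemma~\ref{pos} adapts the Cauchy--Schwarz argument of Delbaen and
Schachermayer \cite{DS}. Riccati solutions are written as ratios of adjoint and
state processes by Tang \cite{Tang} and, under cone constraints, in \cite{LZ}.
Our uniqueness proof uses the monotonicity device for forward-backward
equations \cite{HP}. The identity \eqref{square} expresses the variational form
of the MV criterion \cite{MMRT}, and the chain \eqref{chain} is that of
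\cite{LLP} with a budget inequality in place of an equality. Our contribution is
to put these ideas in a form in which each takes a few lines and together they
prove the whole theorem.

Section~\ref{fm} describes the model. Section~\ref{cand} constructs the residual
and proves its positivity. Section~\ref{sol} proves (i) and (ii),
Section~\ref{comp} proves (iii), and Section~\ref{concl} concludes.

\section{Problem formulation}\label{fm}

We use the model of \cite{HSX}. Fix $T>0$ and an $n$-dimensional Brownian motion
$W$ with augmented natural filtration $(\F_t)$. We write
$\E_t=\E[\,\cdot\,|\,\F_t]$ and take all martingales in their continuous
versions. A prime denotes transposition. Let $L^2_\F(\R^k)$ be the space of
predictable $\R^k$-valued processes $u$ with $\E\int_0^T|u|^2dt<\infty$, and
$\mathcal S^2$ the space of continuous adapted real processes $X$ with
$\E\sup_{t\le T}X_t^2<\infty$. Relations between integrands hold
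$dt\otimes d\PP$-a.e. We often use that a local (super)martingale dominated in
absolute value by an integrable random variable is a (super)martingale.

The market has a bond and $m\le n$ stocks. The following assumptions are in
force throughout.
\begin{itemize}
\item The interest rate $r$ is bounded and deterministic.
\item The excess return $\mu\in\R^m$ and the volatility $\sigma\in\R^{m\times n}$
are bounded predictable processes, and $\sigma\sigma'\ge\delta I_m$ for a
constant $\delta>0$.
\item The constraint set $\Gamma\subseteq\R^m$ is a nonempty closed convex cone.
\end{itemize}
Put
\[
\phi=\sigma'(\sigma\sigma')^{-1}\mu,\qquad h_t=e^{\int_t^Tr_sds},\qquad
K_t=\sigma_t'\Gamma .
\]
Then $\phi$ is bounded and $\sigma\phi=\mu$. Since $\sigma_t'$ is injective,
$K_t$ is a closed convex cone.

The admissible portfolios form the set
$\Pi=\{\pi\in L^2_\F(\R^m):\pi\in\Gamma\}$, and the wealth $X^\pi$ solves
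\begin{equation}\label{wealth}
dX=(rX+\pi'\mu)\,dt+\pi'\sigma\,dW,\qquad X_0=x .
\end{equation}
Let $\mathcal A$ be the set of predictable $\R^n$-valued $\eta$, with
$\int_0^T|\eta|^2dt<\infty$ a.s., for which the stochastic exponential
$\Lambda^\eta=\mathcal E(\int\eta'dW)$ is a square-integrable martingale on
$[0,T]$. Set $d\PP^\eta=\Lambda_T^\eta\,d\PP$. Given $\theta>0$, the MMV problem
is
\begin{equation}\label{MMV}
\sup_{\pi\in\Pi}\inf_{\eta\in\mathcal A}J(\pi,\eta),\qquad
J(\pi,\eta):=\E^{\PP^\eta}\Big[X_T^\pi+\frac1{2\theta}(\Lambda^\eta_T-1)\Big],
\end{equation}
and the MV problem is
\begin{equation}\label{MV}
\sup_{\pi\in\Pi}U(\pi),\qquad U(\pi):=\E[X_T^\pi]-\frac\theta2\Var(X_T^\pi).
\end{equation}

We recall the projection theorem. Let $C$ be a nonempty closed convex cone in a
Hilbert space, with polar cone
$C^\circ=\{z:\langle z,k\rangle\le0\text{ for all }k\in C\}$. Each $w$ has a
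unique nearest point $\Proj_C(w)$ in $C$, and
\begin{equation}\label{proj}
p=\Proj_C(w)\iff p\in C,\quad w-p\in C^\circ,\quad\langle p,w-p\rangle=0 .
\end{equation}
In particular $\Proj_C$ is positively homogeneous, $|p|\le|w|$, and
\begin{equation}\label{inf}
\inf_{k\in C}\big(|k|^2-2\langle k,w\rangle\big)=-|\Proj_C(w)|^2 .
\end{equation}
If $w$ is a predictable process, so is $\Proj_K(w)$. Indeed, the minimizer of
$|\sigma'\pi-w|$ over $\pi\in\Gamma$ is unique and has norm at most
$|w|/\sqrt\delta$, so it depends continuously on $(\sigma,w)$.

\section{Optimal candidate: a projection argument}\label{cand}

For $u\in L^2_\F(\R^n)$ define the gain process
\[
G^u_t=\int_0^tu'(\phi\,ds+dW),
\]
which lies in $\mathcal S^2$. The map $\pi\mapsto u=h\sigma'\pi$ is a bijection
from $\Pi$ onto the closed convex cone
$\mathcal U=\{u\in L^2_\F(\R^n):u\in K\}$, and \eqref{wealth} becomes
\begin{equation}\label{gain}
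h_tX^\pi_t=xh_0+G^u_t .
\end{equation}
Let $\kappa=2\|\phi\|_\infty^2$ and $c=e^{\kappa T}$.

\begin{lemma}\label{energy}
If $v\in\R$, $u\in L^2_\F(\R^n)$ and $V=v-G^u$, then
\[
V_t^2+\frac12\,\E_t\int_t^T|u|^2ds\le c\,\E_t[V_T^2],\qquad t\in[0,T].
\]
\end{lemma}
\pf
The process $e^{\kappa(s-t)}V_s^2$, $s\in[t,T]$, has drift
\[
e^{\kappa(s-t)}\big(\kappa V^2-2Vu'\phi+|u|^2\big)\ge\tfrac12|u|^2,
\]
because $2Vu'\phi\le2|\phi|^2V^2+\frac12|u|^2$. Integrate and apply $\E_t$.
\eof

Taking $v=0$ and $t=0$, we see that the bounded linear map $u\mapsto G^u_T$ is
bounded below. Hence $\{G^u_T:u\in\mathcal U\}$ is a closed convex cone in
$L^2(\F_T)$. Let $G_T^{\hat u}$, with $\hat u\in\mathcal U$, be the projection of
$1$ onto this cone. From now on,
\[
V_t=1-G^{\hat u}_t,\qquad M_t=\E_t[V_T]=M_0+\int_0^tN'dW,
\]
where $N\in L^2_\F(\R^n)$ is given by martingale representation. Both $V$ and $M$
lie in $\mathcal S^2$, and \eqref{proj} says that
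\begin{equation}\label{VI}
\E[V_TG^u_T]\le0=\E[V_TG_T^{\hat u}],\qquad u\in\mathcal U .
\end{equation}

\begin{lemma}\label{foc}
The process $w=M\phi+N$ satisfies $w\in K^\circ$ and $\hat u'w=0$. Moreover, $MV$
is a martingale, so that $M_tV_t=\E_t[V_T^2]$.
\end{lemma}
\pf
The drift of $MG^u$ is $u'w$, so $\E[V_TG_T^u]=\E\int_0^Tu'w\,dt$. For
$u=\Proj_K(w)\in\mathcal U$ we have $u'w=|u|^2$, so \eqref{VI} forces $u=0$. This
means $w\in K^\circ$. Consequently $\hat u'w\le0$, and the equality in \eqref{VI}
gives $\hat u'w=0$. Thus $MV=M-MG^{\hat u}$ has no drift. As a product of two
processes in $\mathcal S^2$, it is then a martingale.
\eof

The next lemma is the key step. It gives both the positivity of the worst-case
density and the bounds on the solution of the BSDE.

\begin{lemma}\label{pos}
Almost surely, $0<M_t\le V_t\le cM_t$ for all $t\in[0,T]$.
\end{lemma}
\pf
Let $Q_t=\PP(V_T\ne0\,|\,\F_t)$. Since $\E_t[V_T^2]=M_tV_t$, Lemma~\ref{energy}
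and the conditional Cauchy--Schwarz inequality give
\[
V_t^2\le c\,M_tV_t,\qquad
M_t^2=\big(\E_t[V_T\mathbf 1_{\{V_T\ne0\}}]\big)^2\le Q_t\,M_tV_t .
\]
By continuity, these hold for all $t$ outside one null set. Therefore
\begin{equation}\label{ratio}
\frac1c\le\frac{M_t}{V_t}\le Q_t\le1\qquad\text{whenever }V_t\ne0 .
\end{equation}
Let $\tau=\inf\{t:V_t=0\}\wedge T$ and $A=\{V_\tau=0\}$. As $V_0=1$, we have
$\tau>0$, and letting $t\uparrow\tau$ in \eqref{ratio} gives $Q_\tau\ge1/c$. On
the other hand, $\E[V_T^2\mathbf 1_A]=\E[M_\tau V_\tau\mathbf 1_A]=0$. Hence
\[
\PP(A)/c\le\E[Q_\tau\mathbf 1_A]=\PP(A\cap\{V_T\ne0\})=0 .
\]
So $V$ stays positive on $[0,T]$, and \eqref{ratio} finishes the proof.
\eof

\section{Solution}\label{sol}

The BSDE of \cite{HSX} is
\begin{equation}\label{Y}
\begin{cases}
dY=\dfrac1Y\Big\{\inf\limits_{\pi\in\Gamma}
\big[\pi'\sigma\sigma'\pi-2\pi'\sigma(Y\phi-Z)\big]+|Z|^2\Big\}dt+Z'dW,\\
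Y_T=1,\quad Y>0 .
\end{cases}
\end{equation}
By \eqref{inf}, its drift equals $(|Z|^2-|\xi|^2)/Y$, where
\[
\xi:=\Proj_K(Y\phi-Z).
\]

\begin{definition}
A uniformly positive solution is a pair $(Y,Z)$ satisfying the equation, with
$Z\in L^2_\F(\R^n)$ and with $Y$ continuous, adapted, and bounded above and below
by positive constants.
\end{definition}

\begin{theorem}\label{bsde}
The BSDE \eqref{Y} has exactly one uniformly positive solution. It satisfies
\begin{equation}\label{rep}
Y=\frac VM,\qquad\frac\xi Y=\frac{\hat u}V,\qquad-\frac{Z+\xi}Y=\frac NM .
\end{equation}
\end{theorem}
\pf
\textbf{Step 1: A reformulation.}
Suppose that $Y>0$ and $Z=-Y(a+b)$. Then $Y\phi-Z=Ya+Y(\phi+b)$, so by
\eqref{proj} we have $\xi=Ya$ if and only if
\begin{equation}\label{ab}
a\in K,\qquad\phi+b\in K^\circ,\qquad a'(\phi+b)=0 .
\end{equation}
In that case the dynamics in \eqref{Y} read
\begin{equation}\label{lin}
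dY=Y\big[(|b|^2+2a'b)\,dt-(a+b)'dW\big].
\end{equation}

\textbf{Step 2: Existence.}
By Lemma~\ref{pos}, the processes $a=\hat u/V$ and $b=N/M$ are well defined and
have square-integrable paths. They satisfy \eqref{ab} by Lemma~\ref{foc}, and
\begin{equation}\label{VM}
dV=-Va'(\phi\,dt+dW),\qquad dM=Mb'dW .
\end{equation}
It\^o's formula gives
\[
d(V/M)=(V/M)\big[(|b|^2+a'b-a'\phi)\,dt-(a+b)'dW\big].
\]
This is \eqref{lin}, since $-a'\phi=a'b$. Thus $Y=V/M$ and $Z=-Y(a+b)$ satisfy
\eqref{Y} and \eqref{rep}, and $1\le Y\le c$. Finally, the process
$Y^{-2}\in(0,1]$ has drift $Y^{-4}(|Z|^2+2|\xi|^2)$, so localization yields
$\E\int_0^T|Z|^2dt\le c^4$.

\textbf{Step 3: Uniqueness.}
Let $(\tilde Y,\tilde Z)$ be any uniformly positive solution, and let
$\tilde\xi=\Proj_K(\tilde Y\phi-\tilde Z)$. By Step 1, \eqref{ab} and \eqref{lin}
hold for $\tilde Y$ with $\tilde a=\tilde\xi/\tilde Y$ and
$\tilde b=-(\tilde Z+\tilde\xi)/\tilde Y$. Let $\tilde V,\tilde M>0$ solve the
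linear equations \eqref{VM} with these coefficients and with $\tilde V_0=1$,
$\tilde M_0=1/\tilde Y_0$. As in Step 2, $\tilde V/\tilde M$ solves the same
linear equation as $\tilde Y$, with the same initial value. So
$\tilde V=\tilde Y\tilde M$, and in particular $\tilde V_T=\tilde M_T$.

The product $\tilde M\tilde V$ has drift
$-\tilde M\tilde V\tilde a'(\phi+\tilde b)=0$, so it is a positive local
martingale. Since $\tilde M^2=\tilde M\tilde V/\tilde Y$, it follows that
$\E[\tilde M_\tau^2]$ is bounded over all stopping times $\tau\le T$. Doob's
inequality and localization give $\tilde M\in\mathcal S^2$, and then
$\tilde V\in\mathcal S^2$. Hence $\tilde M$ and $\tilde M\tilde V$ are
martingales.

The process $(M-\tilde M)(V-\tilde V)$ starts at $0$, ends at
$(V_T-\tilde V_T)^2$, and by \eqref{ab} has drift
\[
M\tilde V\,\tilde a'(\phi+b)+\tilde MV\,a'(\phi+\tilde b)\le0 .
\]
Both of its factors lie in $\mathcal S^2$, so it is a supermartingale. Therefore
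$\tilde V_T=V_T$, and
\[
\tilde Y_t=\frac{\tilde M_t\tilde V_t}{\tilde M_t^2}
=\frac{\E_t[V_T^2]}{(\E_t[V_T])^2}=Y_t .
\]
Comparing martingale parts gives $\tilde Z=Z$.
\eof

With $(Y,Z)$ as in Theorem~\ref{bsde}, the candidates of \cite{HSX} are
\begin{equation}\label{hat}
\hat\eta=-\frac{Z+\xi}Y,\qquad
\hat\pi=\frac{\Lambda^{\hat\eta}}{\theta h}(\sigma\sigma')^{-1}\sigma\xi,\qquad
R_0=xh_0+\frac{Y_0-1}{2\theta}.
\end{equation}

\begin{theorem}[Verification]\label{verif}
We have $\hat\pi\in\Pi$, $\hat\eta\in\mathcal A$, and
\begin{equation}\label{link}
\theta h_tX^{\hat\pi}_t+Y_t\Lambda_t^{\hat\eta}=\theta xh_0+Y_0,\qquad t\in[0,T].
\end{equation}
Moreover, for all $\pi\in\Pi$ and $\eta\in\mathcal A$,
\begin{equation}\label{saddle}
J(\pi,\hat\eta)\le J(\hat\pi,\hat\eta)=R_0=U(\hat\pi)\le J(\hat\pi,\eta).
\end{equation}
\end{theorem}
\pf
By \eqref{rep}, and because $\xi$ lies in the range of $\sigma'$,
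\[
\Lambda^{\hat\eta}=\frac M{M_0}=Y_0M,\qquad
h\sigma'\hat\pi=\frac{Y_0}\theta M\xi=\frac{Y_0}\theta\,\hat u\in\mathcal U .
\]
Hence $\hat\eta\in\mathcal A$ and $\hat\pi\in\Pi$. By \eqref{gain},
$\theta hX^{\hat\pi}=\theta xh_0+Y_0(1-V)$. This is \eqref{link}, since
$Y\Lambda^{\hat\eta}=Y_0V$.

Lemma~\ref{foc} gives $\E[(\Lambda_T^{\hat\eta})^2]=Y_0^2M_0V_0=Y_0$. So for
$\pi\in\Pi$ and $u=h\sigma'\pi$,
\[
J(\pi,\hat\eta)=R_0+Y_0\,\E[V_TG_T^u].
\]
By \eqref{VI} this is at most $R_0$, with equality for $\pi=\hat\pi$.

Next, since $\E[\Lambda^\eta_T]=1$, expanding the variance shows that
\begin{equation}\label{square}
J(\pi,\eta)=U(\pi)+\frac1{2\theta}\Var\big(\theta X_T^\pi+\Lambda_T^\eta\big),
\qquad(\pi,\eta)\in\Pi\times\mathcal A .
\end{equation}
By \eqref{link} at $t=T$, this variance vanishes at $(\hat\pi,\hat\eta)$. Thus
$J(\hat\pi,\hat\eta)=U(\hat\pi)\le J(\hat\pi,\eta)$.
\eof

\begin{remark}\rm
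In \eqref{saddle}, $\hat\pi$ is the fixed process \eqref{hat}, as the order of the
supremum and the infimum in \eqref{MMV} requires. The proof of the last
inequality in \cite{HSX} instead lets the portfolio respond to $\Lambda^\eta$.
\end{remark}

\section{Comparison with the classical MV problem}\label{comp}

The MV problem now needs no separate solution. We arrive at the main theorem of
\cite{HSX}.

\begin{theorem}\label{main}
Under the assumptions of Section~\ref{fm}, let $(Y,Z)$ be the uniformly positive
solution of \eqref{Y}. Both \eqref{MMV} and \eqref{MV} have the optimal value
\[
xh_0+\frac1{2\theta}(Y_0-1),
\]
and the portfolio $\hat\pi$ in \eqref{hat} is optimal for both. It is generated
by the feedback law
\begin{equation}\label{feedback}
\pi^{\hat\gamma}(t,X)=\Big(\frac{\hat\gamma}{h_t}-X\Big)\xi_{2,t},
\end{equation}
where $\hat\gamma=xh_0+Y_0/\theta$ and
$\xi_2=(\sigma\sigma')^{-1}\sigma\Proj_K(\phi-Z/Y)$.
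\end{theorem}
\pf
By \eqref{square} and \eqref{saddle}, every $\pi\in\Pi$ satisfies
\begin{equation}\label{chain}
U(\pi)\le\inf_{\eta\in\mathcal A}J(\pi,\eta)\le J(\pi,\hat\eta)\le R_0=U(\hat\pi).
\end{equation}
For $\pi=\hat\pi$ all terms are equal, which proves the claims on the value and on
optimality. By \eqref{link},
$\Lambda^{\hat\eta}=\theta(\hat\gamma-hX^{\hat\pi})/Y$. Inserting this in
\eqref{hat} gives $\hat\pi_t=\pi^{\hat\gamma}(t,X_t^{\hat\pi})$. Under this
feedback law \eqref{wealth} is a linear equation whose coefficients have
square-integrable paths, so $X^{\hat\pi}$ is its only solution.
\eof

\begin{remark}\rm
In \cite{HSX} the MV solution is written in terms of the Riccati equation
\[
dP_2=-\Big\{2rP_2+\inf_{\pi\in\Gamma}\big[P_2\pi'\sigma\sigma'\pi
-2\pi'(P_2\mu+\sigma\Delta_2)\big]\Big\}dt+\Delta_2'dW,\qquad P_{2,T}=1 .
\]
This is a change of variables. By \eqref{inf}, the drift above equals
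$-2rP_2+P_2|\Proj_K(\phi+\Delta_2/P_2)|^2$. By It\^o's formula, the dynamics in
\eqref{Y} are equivalent to
\[
d(1/Y)=(1/Y)\big[\,|\Proj_K(\phi-Z/Y)|^2dt-(Z/Y)'dW\big].
\]
So $(P_2,\Delta_2)=(h^2/Y,-h^2Z/Y^2)$ is the unique uniformly positive solution
of the Riccati equation. Substituting $Y_0=h_0^2/P_{2,0}$ and
$-Z/Y=\Delta_2/P_2$ in Theorem~\ref{main} gives the formulas for the MV problem
exactly as they appear in \cite{HSX}.
\end{remark}

\begin{remark}\rm
Although it is not needed above, neither problem has a second optimizer. Let
$\pi$ be optimal for either one. By \eqref{chain}, $\hat\eta$ minimizes
$J(\pi,\cdot)$ and $J(\pi,\hat\eta)=J(\hat\pi,\hat\eta)$. Let $\zeta$ be bounded
and $\F_T$-measurable, with $\E[\Lambda_T^{\hat\eta}\zeta]=0$. For small
$|\varepsilon|$, the density $\Lambda_T^{\hat\eta}(1+\varepsilon\zeta)$ is
strictly positive and square-integrable. By martingale representation it equals
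$\Lambda^\eta_T$ for some $\eta\in\mathcal A$. Differentiating $J(\pi,\eta)$ at
$\varepsilon=0$ and using \eqref{link}, we get
\[
\E\big[\Lambda_T^{\hat\eta}\zeta\,(X_T^\pi-X_T^{\hat\pi})\big]=0 .
\]
This also holds for constant $\zeta$, because
$J(\pi,\hat\eta)=J(\hat\pi,\hat\eta)$, and hence for all bounded
$\F_T$-measurable $\zeta$. So $X_T^\pi=X_T^{\hat\pi}$, and Lemma~\ref{energy}
gives $\pi=\hat\pi$.
\end{remark}

\section{Concluding remarks}\label{concl}

We have derived the solvability of the BSDE, the saddle point of the MMV problem
and the solution of the MV problem from one projection in $L^2$. Two features of
the model matter in this argument. First, the interest rate is deterministic, so
the attainable terminal wealths form a cone shifted by a constant. Second, the
processes $V$ and $Q$ in Lemma~\ref{pos} are continuous. If prices can jump, the
residual may jump below zero, and the two criteria may then have different
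solutions \cite{Cerny,LLP}. Random interest rates and jumps are not treated here.

\end{document}
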